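\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\ee}{\mathrm e}
\newcommand{\tr}{\operatorname{tr}}

\title{State and exogenous input estimation for incrementally quadratic systems without the matching condition using a self-adjusting boundary layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boundary-layer sliding mode observers for incrementally quadratic systems rely on a matching condition and leave an error that depends on the width of the layer. We remove both limitations when the state disturbance has a known bound and the increments of the nonlinearity obey a H\"older-type bound on a known convex set containing the state. Matching is replaced by a semidefinite detectability condition, which is necessary and sufficient for a quadratic dissipation inequality to certify arbitrary accuracy. Under this condition we construct a switched observer whose boundary layer contracts and reopens automatically. Without measurement noise, its estimates of the state and sensor disturbance converge exponentially to the true values. Under noise of unknown amplitude $\nu$, the ultimate error is $O(\nu^\theta+\nu)$ with $\theta>0$. Finitely many additional observer copies bring $\theta$ arbitrarily close to the best exponent that the dissipation inequality certifies for known $\nu$. Without noise, piecewise uniformly continuous state disturbances are recovered causally, with error tending to zero outside a set of times of finite length.
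\end{abstract}

\section{Introduction}

Actuator faults, unmodeled loads and corrupted sensors enter a control system as signals that cannot be measured. A monitor has to recover these \emph{exogenous inputs} together with the state, usually from noisy data. Unknown input observers and sliding mode observers are the classical tools for this task \cite{hautus,corlesstu,edwards}.

Chakrabarty, Buzzard, \.Zak, Zhu and Rundell \cite{source} developed a boundary-layer sliding mode observer (BL-SMO) for nonlinearities described by incremental multiplier matrices \cite{acikmese}. Their Theorem~1 gives an ultimate error of order $\sqrt\eta$ for the state and the sensor disturbance, where $\eta$ is the width of the layer. Their Theorem~3 adds recovery of the state disturbance, to a prescribed accuracy, by a two-sided smoothing window. Both results require a matrix inequality and a \emph{matching} equality. The equality forces the state disturbance to appear in the first derivative of the uncorrupted output, which excludes even a double integrator with measured position. Later results on arbitrarily accurate estimation for this class also use equalities of matching type \cite{bounded,l2}.

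Matching can be avoided when the plant has more structure. For linear plants, high-gain differentiators supply auxiliary outputs \cite{kalsi}. Higher-order sliding modes give exact estimates for linear plants and for nonlinear plants in triangular and related forms \cite{levant,fld,bpa,apaza}. Optimal robust exact differentiators of every order were recently obtained in \cite{seeber}. For Lur'e systems with bounded state, Annabi \cite{annabi} reconstructs one output derivative and injects it into a multiplier-based observer; the amplitude of the process disturbance remains in the resulting error bound. We know of no exact, noise-robust observer for incrementally quadratic systems that dispenses with both matching and a normal form.

Our \textbf{contributions} hold under a known bound on the state disturbance and a H\"older-type increment bound on the nonlinearity.
(i) We replace the inequality and the equality of \cite{source} by a strictly weaker detectability condition. It holds exactly when a quadratic dissipation inequality can certify arbitrary accuracy (Theorem~\ref{thm:test}).
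(ii) Under this condition, one observer with $2n+1$ states, a clock and an integer switching variable has zero asymptotic error without noise. Its error is H\"older in the noise amplitude, which it does not know. This is the main result (Theorem~\ref{thm:main}).
(iii) With finitely many more states, it attains every noise exponent below the best one that the inequality certifies for a known amplitude (Theorem~\ref{thm:bank}).
(iv) The state disturbance is recovered causally. Without noise, the recovery is asymptotically exact away from the jumps of a piecewise uniformly continuous input (Theorem~\ref{thm:input}).

The increment bound follows from the local Lipschitz and bounded-state hypotheses of \cite[Theorem~3]{source}. It is not assumed in \cite[Theorem~1]{source}, which has no additional measurement noise; Appendix~\ref{app:growth} shows that our conclusion can fail without it. For nonlinear plants, we prove necessity and optimality only relative to quadratic certificates.

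Several ingredients are borrowed. The observer extends the architecture of \cite{source} and uses the boundary-layer estimate of \cite{leitmann}. Theorem~\ref{thm:test} is an application of semidefinite duality in the manner of \cite{duality}. The switching is related to zooming in quantized control \cite{zoom} and to switched-gain observers \cite{ahrens}. We also use a convexity-based correction as in \cite{convex}, John's maximal ellipsoid argument \cite{john}, and Lepski's selection rule \cite{lepski}. The step that joins them is to let the sliding mode stage \emph{validate} the estimate: a small residual in that stage implies a small error, however large the current gain is.

Section~\ref{sec:not} fixes notation. Section~\ref{sec:main} presents the condition, the observer and its analysis. Section~\ref{sec:input} treats the state disturbance. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:conc} concludes.

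\section{Notation}\label{sec:not}

The symbol $\|\cdot\|$ is the Euclidean or the induced norm, $\succeq$ is the semidefinite order, and $D^\dagger$ is the Moore--Penrose inverse. For symmetric $M$, we put
\[
M[q,p]=\begin{bmatrix}q\\p\end{bmatrix}^\top M\begin{bmatrix}q\\p\end{bmatrix}.
\]
Expectation is written $\Ex$ and convolution $\ast$. Differential relations hold almost everywhere.

The letter $c$ denotes positive constants that may change from line to line. They depend only on the plant matrices, the data in the assumptions and the fixed design parameters. They never depend on the signals, the initial state, the noise amplitude or the gain level.

We use two facts about semialgebraic sets \cite[Chapter~2]{bcr}. A set defined from semialgebraic sets by a first-order formula is semialgebraic. A real semialgebraic function on a half-line $[1,\infty)$ is bounded by a polynomial for all large arguments.

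\section{Problem Statement and Proposed Solution}\label{sec:main}

\subsection{Plant model and problem statement}

The plant is that of \cite{source}, with measurement noise $v$ added:
\begin{equation}\label{eq:plant}
\dot x=Ax+B_ff(t,C_qx)+B_gg(t)+Gw_x,\qquad y=Cx+Dw_y+v .
\end{equation}
Here $x(t)\in\R^n$ is defined for $t\ge0$, $w_x$ is the \textbf{state disturbance} and $w_y$ is the \textbf{sensor disturbance}. Any dependence of the known functions $f$ and $g$ on the control and the measured output is absorbed in $t$. Both are locally integrable in $t$, and $f$ is continuous in its second argument.

\begin{assumption}\label{as:inputs}
The matrices $G$ and $D$ have full column rank. The signals $w_x,w_y,v$ are measurable, $v$ is bounded, and $\|w_x(t)\|\le\rho$ for a known $\rho>0$.
\end{assumption}

The bound on $v$ is unknown, and $w_y$ may be unbounded.

\begin{assumption}\label{as:f}
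The state remains in a known closed convex set $\cX\subseteq\R^n$. We know constants $\ell>0$, $a\in(0,1]$ and a closed convex semialgebraic cone $\cM$ of symmetric matrices with the following property. For all $t$ and all $x_1,x_2\in\cX$, the increments $\Delta x=x_1-x_2$ and $\Delta f=f(t,C_qx_1)-f(t,C_qx_2)$ satisfy
\begin{gather}
M[C_q\Delta x,\Delta f]\ge0\quad\text{for all }M\in\cM,\label{eq:iqc}\\
\|\Delta f\|\le\ell(1+\|\Delta x\|),\qquad
\|B_f\Delta f\|\le\ell(\|\Delta x\|^a+\|\Delta x\|).\label{eq:growth}
\end{gather}
\end{assumption}

For instance, $\cM$ may consist of the nonnegative combinations of finitely many incremental multiplier matrices. If $f$ is globally Lipschitz or H\"older, uniformly in $t$, one can take $\cX=\R^n$. If $f=f(q)$ is locally Lipschitz and the state has a known bound, as in \cite[Theorem~3]{source}, one can take a ball for $\cX$ and $a=1$.

\subsection{Objective and overview of the proposed solution}

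The \textbf{objective} is a causal estimator whose error tends to zero when $v=0$ and is ultimately small when $v$ is small. We first construct a sequence of increasingly accurate observer gains. The observer moves up this sequence at a constant rate. A boundary-layer stage tests whether the output injection can be explained by an admissible disturbance. When the test fails, the observer returns to a lower gain and a wider layer.

\subsection{A detectability condition in place of matching}

Let $\Pi=I-DD^\dagger$ and $H=\Pi C$, with $\Pi=I$ if there is no sensor disturbance. Then $\Pi y=Hx+\Pi v$ does not contain $w_y$. For $\xi=(e,p,w)$, write
\[
d=(p,w),\qquad \varphi=Ae+B_fp+Gw,\qquad
Q_\alpha(P,M;\xi)=2e^\top P\varphi+2\alpha e^\top Pe+M[C_qe,p].
\]

\begin{definition}\label{def:det}
Let $\alpha>0$. A square-integrable random vector $\xi=(e,p,w)$ is \textbf{$\alpha$-hidden} if $He=0$ almost surely and
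\[
\Ex\,M[C_qe,p]\ge0\ \text{ for all }M\in\cM,\qquad
Y\triangleq\Ex\,(\varphi e^\top+e\varphi^\top+2\alpha ee^\top)\succeq0 .
\]
The plant is \textbf{$\alpha$-detectable} if every $\alpha$-hidden vector has $e=0$ almost surely.
\end{definition}

Randomness is only a notational device. The conditions are linear in $X=\Ex\,\xi\xi^\top$, which ranges over all positive semidefinite matrices. If $\cM$ is finitely generated, $\alpha$-detectability is therefore the infeasibility of one semidefinite program, normalized by $\Ex\|e\|^2=1$. Note that
\begin{equation}\label{eq:pair}
\Ex\,Q_\alpha(P,M;\xi)=\tr(PY)+\Ex\,M[C_qe,p].
\end{equation}

\begin{theorem}\label{thm:test}
Let $\alpha>0$ and let $\cM$ be a closed convex semialgebraic cone. The following are equivalent.
\begin{enumerate}[(i)]
\item The plant is $\alpha$-detectable.
\item For every $\gamma>0$ there are $P\succeq I$, $M\in\cM$ and $\kappa\ge0$ such that
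\begin{equation}\label{eq:lmi}
Q_\alpha(P,M;\xi)+\|e\|^2\le\gamma\|d\|^2+\kappa\|He\|^2\quad\text{for all }\xi .
\end{equation}
\item There are $c_0,N\ge1$ such that, for every $\gamma\in(0,1]$, such a solution exists with $\|P\|,\|M\|,\kappa\le c_0\gamma^{-N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (ii) and let $\xi$ be $\alpha$-hidden. By \eqref{eq:pair} and \eqref{eq:lmi}, $\Ex\|e\|^2\le\gamma\,\Ex\|d\|^2$ for every $\gamma>0$. This gives (i).

Assume (i), and suppose that (ii) fails for some $\gamma$. Let $\Omega(P,M,\kappa)$ be the matrix of the left side of \eqref{eq:lmi} minus the right side. As $P$ ranges over all symmetric matrices, $M$ over $\cM$ and $\kappa$ over $[0,\infty)$, the pairs $(\Omega,I-P)$ form a convex set. This set misses the open cone of pairs of negative definite matrices. Separation gives $X=\Ex\,\xi\xi^\top\succeq0$ and $Z\succeq0$, not both zero, such that
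\[
\tr\big(P(Y-Z)\big)+\Ex\,M[C_qe,p]-\kappa\,\Ex\|He\|^2+\Ex\|e\|^2+\tr Z-\gamma\,\Ex\|d\|^2\ge0
\]
for all these $P,M,\kappa$. Varying them separately shows that $Y=Z$ and that $\xi$ is $\alpha$-hidden. Hence $e=0$, and so $Z=Y=0$. Taking $P,M,\kappa$ equal to zero gives $d=0$. Thus $X=0$, a contradiction.

Finally, assume (ii). The infimum of $\max\{\|P\|,\|M\|,\kappa\}$ over the solutions is a finite, nondecreasing, semialgebraic function of $1/\gamma$. It is therefore polynomially bounded on $[1,\infty)$, which gives (iii). Clearly (iii) implies (ii).
\end{proof}

The next result compares the condition with earlier designs. In part (b), $\bar E=[I\ \ 0]$, $\bar A=[A\ \ 0]$ and $\bar C=[C\ \ D]$.

\begin{prop}\label{prop:compare}
Let $0<\alpha<\bar\alpha$. Each of the following implies $\alpha$-detectability.
\begin{enumerate}[(a)]
\item For every $\gamma>0$ there are $P\succeq0$ and $M\in\cM$ such that $e^\top Pe\ge\|e\|^2$ and $Q_{\bar\alpha}(P,M;\xi)\le\gamma\|d\|^2$ whenever $He=0$.
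\item The design conditions of \cite[Theorem~1]{source} hold. That is, there are $T_1,T_2,L_1,L_2,F$, $\bar P\succ0$ and $M\in\cM$ with $T_1\bar E-T_2\bar C=I$,
\begin{equation}\label{eq:match}
G^\top T_1^\top\bar P=F\bar C,
\end{equation}
and, for all $\bar e$ and $p$,
\[
2\bar e^\top\bar P\big((T_1\bar A-L_1\bar C)\bar e+T_1B_fp\big)+2\bar\alpha\,\bar e^\top\bar P\bar e
+M[(C_q\bar E-L_2\bar C)\bar e,p]\le0 .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Under (a), identity \eqref{eq:pair} gives $2(\bar\alpha-\alpha)\Ex\|e\|^2\le\gamma\,\Ex\|d\|^2$ for every $\alpha$-hidden vector and every $\gamma$. Hence $e=0$.

Under (b), let $He=0$ and put $\bar e=(e,-D^\dagger Ce)$. Then $\bar C\bar e=0$, so $\bar e=T_1e$. By \eqref{eq:match}, $\bar e^\top\bar PT_1G=0$. Thus $P=T_1^\top\bar PT_1$ is positive definite on $\ker H$, and $Q_{\bar\alpha}(P,M;\xi)\le0$ whenever $He=0$. A positive multiple of $(P,M)$ satisfies (a).
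\end{proof}

\begin{remark}
An injection that vanishes with the output error has no effect where $He=0$. By (a), such injections cannot enlarge the class of plants for which dissipation inequalities of this form certify arbitrary accuracy. This is so whether they are linear or not, and whether they enter the dynamics or the argument of $f$. For linear plants, the condition is necessary for every causal estimator; see Appendix~\ref{app:linear}.
\end{remark}

\subsection{Construction of the observer gains}

For the rest of this section, Assumptions~\ref{as:inputs} and~\ref{as:f} hold and the plant is $\alpha$-detectable. Fix $\gamma_0\in(0,1]$ with $\gamma_0(\|C_q\|^2+6\ell^2)\le\alpha/2$.

\begin{definition}
A \textbf{certificate} is a tuple $(P,M,s,\kappa,R)$ with $P\succeq I$, $M\in\cM$, $s\ge1$, $\kappa\ge0$ and $\max\{\|P\|,\|M\|,s,s\kappa\}\le R$, such that
\begin{equation}\label{eq:cert}
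Q_{s\alpha}(P,M;\xi)\le s\big(\gamma_0\|d\|^2+\kappa\|He\|^2\big)\quad\text{for all }\xi .
\end{equation}
\end{definition}

Values $s>1$ are needed only in Section~\ref{sec:bank}.

\begin{lemma}\label{lem:gains}
There are $\Lambda\ge2$ and certificates $(P_j,M_j,1,\Lambda^{j+1},\Lambda^{j+1})$, $j=0,1,\dots$, with
\[
2^jI\preceq P_j\preceq P_{j+1}\preceq\Lambda P_j .
\]
\end{lemma}

\begin{proof}
Put $\epsilon_i=\gamma_04^{-i}/(2n)$ and $R_i=c_0\epsilon_i^{-N}$. Let $\mathcal S_i$ be the set of pairs $(P,M)$ with $P\succeq0$, $M\in\cM$, $\|P\|,\|M\|\le R_i$ and
\[
Q_\alpha(P,M;\xi)\le\epsilon_i\|d\|^2+R_i\|He\|^2\quad\text{for all }\xi.
\]
This set is compact and convex. By Theorem~\ref{thm:test}, it contains a pair with $P\succeq I$.

Let $(S_i,\tilde M_i)$ maximize $\det P$ on $\mathcal S_i$. For every $(P,M)\in\mathcal S_i$, first-order optimality gives $\tr(S_i^{-1}P)\le n$, and hence $P\preceq nS_i$. In particular, $nS_i\succeq I$. Since $4^{-N}\mathcal S_{i+1}\subseteq\mathcal S_i$, we also have $S_{i+1}\preceq n4^NS_i$. Define
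\[
(P_j,M_j)=n\sum_{i=0}^j2^i(S_i,\tilde M_i).
\]
Then $2^jI\preceq P_j\preceq P_{j+1}\preceq(1+2n4^N)P_j$. Moreover $n\sum_i2^i\epsilon_i\le\gamma_0$. It remains to choose $\Lambda\ge1+2n4^N$ so large that $n\sum_{i\le j}2^iR_i\le\Lambda^{j+1}$ for all $j$.
\end{proof}

Each new gain thus requires one convex determinant maximization. The next lemma shows that certificates tolerate perturbations of the dynamics and of the argument of $f$.

\begin{lemma}\label{lem:pert}
There are constants $c$ and $c_1$, independent of the certificate, with the following property. If $M[C_q(\zeta+b_2),p]\ge0$, $\|p\|\le\ell(1+\|\zeta+b_2\|)$ and $\|w\|\le2\rho$, then for every $b_1\in\R^n$,
\[
2\zeta^\top P(A\zeta+B_fp+Gw+b_1)\le s\big(-\alpha\zeta^\top P\zeta+c+\kappa\|H\zeta\|^2\big)+c_1R^2\big(\|b_1\|^2+\|b_2\|^2\big).
\]
\end{lemma}

\begin{proof}
Let $W=\zeta^\top P\zeta\ge\|\zeta\|^2$. By \eqref{eq:cert},
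\[
2\zeta^\top P(A\zeta+B_fp+Gw)\le-2s\alpha W-M[C_q\zeta,p]+s\gamma_0(\|p\|^2+4\rho^2)+s\kappa\|H\zeta\|^2 .
\]
Expanding $M[C_q(\zeta+b_2),p]\ge0$ and applying Young's inequality gives
\[
-M[C_q\zeta,p]\le\gamma_0\big(\|C_q\|^2\|\zeta\|^2+\|p\|^2\big)+cR^2\|b_2\|^2 .
\]
Also $\|p\|^2\le3\ell^2(1+\|\zeta\|^2+\|b_2\|^2)$. The resulting coefficient of $\|\zeta\|^2$ is at most $s\gamma_0(\|C_q\|^2+6\ell^2)\le s\alpha/2$. Finally, $2\zeta^\top Pb_1\le\alpha W/2+(2R/\alpha)\|b_1\|^2$. Add these bounds and use $1\le s\le R$.
\end{proof}

\subsection{Proposed observer}

For an estimate $\hat x$, let $\tilde x$ be its Euclidean projection on $\cX$, and put
\[
\pi=\hat x-\tilde x,\qquad e_y=\Pi(y-C\hat x).
\]
The \textbf{estimation stage} associated with a certificate is
\begin{equation}\label{eq:stage1}
\dot{\hat x}=A\hat x+B_ff(t,C_q\tilde x)+B_gg+\iota,\qquad
\iota=P^{-1}\big(s\kappa H^\top e_y-c_1R^2\pi\big).
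\end{equation}
At \textbf{level} $j$, the observer uses the $j$th certificate of Lemma~\ref{lem:gains} and the layer width $\eta_j=2^{-aj/2}$. Its \textbf{boundary-layer stage} is
\begin{subequations}\label{eq:stage2}
\begin{align}
\dot\sigma&=-\sigma+\iota-G\hat w, &
\hat w&=\rho\,\frac{G^\top\sigma}{\max\{\|G^\top\sigma\|,\eta_j\}},\\
\dot\mu&=-\alpha\mu+\|e_y\|^2+\|\pi\|^2+\|\sigma\|^2, &
r&=\mu+\|\sigma\|^2 .
\end{align}
\end{subequations}
The sensor disturbance is estimated by $\hat w_y=D^\dagger(y-C\hat x)$. Initially $\sigma=0$, $\mu=0$, $j=0$, and $\hat x$ is arbitrary.

The level obeys two rules, with constants $\tau,K>0$ and an integer $m\ge3$ fixed in \eqref{eq:par} below.
\begin{enumerate}[(R1)]
\item At each of the times $\tau,2\tau,\dots$, increase $j$ by one.
\item Whenever $j\ge1$ and $r\ge K\eta_j$, replace $j$ by $\lfloor j/m\rfloor$. We call this a \textbf{drop from level $j$}.
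\end{enumerate}
At multiples of $\tau$, rule (R1) is applied first. We write $j(t)$ for the level after both rules have been applied. The states $\hat x,\sigma,\mu$ are never reset.

Since $r$ is continuous, induction over the switching times gives
\begin{equation}\label{eq:inv}
r(t)<K\eta_{j(t)}\ \text{ if }j(t)\ge1,\qquad
r\le K\eta_{i-1}\ \text{ at a drop from level }i\ge2 .
\end{equation}
Indeed, the first property just before a drop implies the second. The second restores the first because $\lfloor i/m\rfloor\le i-2$.

The number of drops never exceeds the number of increments, so switching times cannot accumulate. At a fixed level, the equations for $(\hat x,\sigma)$ satisfy the Carath\'eodory conditions with linear growth, and $\mu$ is the state of a linear filter. Solutions therefore exist for all $t\ge0$. Our results hold for every solution.

\subsection{Derivation of error dynamics}

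Let $e=x-\hat x$, $\zeta=e+\sigma$ and $p=f(t,C_qx)-f(t,C_q\tilde x)$. Then $e_y=He+\Pi v$, $x-\tilde x=e+\pi$, and
\begin{align}
\dot e&=Ae+B_fp+Gw_x-\iota,\label{eq:e}\\
\dot\zeta&=Ae+B_fp+G(w_x-\hat w)-\sigma .\label{eq:zeta}
\end{align}
The injection $\iota$, which carries the amplified noise, does not appear in \eqref{eq:zeta}. The projection inequality $(x-\tilde x)^\top\pi\le0$ gives
\begin{equation}\label{eq:proj}
e^\top\pi\le-\|\pi\|^2,\qquad \|x-\tilde x\|^2+\|\pi\|^2\le\|e\|^2 .
\end{equation}
For $t_0\ge0$, put
\[
\nu=\sup_{t\ge t_0}\|v(t)\|,\qquad E=1+\|e(t_0)\|^2+r(t_0).
\]

\begin{lemma}\label{lem:two}
Let $(P,M,s,\kappa,R)$ be any certificate and let $U=e^\top Pe$. The following hold with $c$ independent of the certificate.
\begin{enumerate}[(a)]
\item While \eqref{eq:stage1} uses this certificate, $\dot U\le s(-\alpha U+c+\kappa\|v\|^2)$.
\item Whichever certificates the observer uses, for all $t\ge t_0$,
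\[
U(t)\le c\Big(1+\kappa\nu^2+R^2\big(r(t)+E\ee^{-\alpha(t-t_0)}\big)\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:pert} to $e$, with $b_1=0$ and $b_2=\pi$. The injection contributes $-2s\kappa(He)^\top e_y+2c_1R^2e^\top\pi$ to $\dot U$. By \eqref{eq:proj}, the terms containing $\pi$ have a nonpositive sum. Moreover,
\[
\|He\|^2-2(He)^\top e_y\le\|He-e_y\|^2\le\|v\|^2 .
\]

(b) Apply Lemma~\ref{lem:pert} to \eqref{eq:zeta}, with $w=w_x-\hat w$, $b_1=-(A+I)\sigma$ and $b_2=\pi-\sigma$. Since $H\zeta=e_y-\Pi v+H\sigma$ and $s\kappa\le R$, the function $W=\zeta^\top P\zeta$ satisfies
\[
\dot W\le-s\alpha W+sc(1+\kappa\nu^2)+cR^2\big(\|e_y\|^2+\|\pi\|^2+\|\sigma\|^2\big).
\]
Integrate, using $s\ge1$ and the equation for $\mu\ge0$, to obtain
\[
W(t)\le R\|\zeta(t_0)\|^2\ee^{-\alpha(t-t_0)}+c(1+\kappa\nu^2)+cR^2\mu(t).
\]
The claim follows from $\|\zeta(t_0)\|^2\le2E$ and $U\le2W+2R\|\sigma\|^2$.
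\end{proof}

Part (b) applies to all the certificates of Lemma~\ref{lem:gains} at once. With
\[
\chi(t)=r(t)+\nu^2+E\ee^{-\alpha(t-t_0)},
\]
it gives $2^i\|e\|^2\le c(1+\Lambda^{2i}\chi)$ for every $i\ge0$. If $\chi\le1$, take the largest $i$ with $\Lambda^{2i}\chi\le1$; otherwise take $i=0$. This proves the \textbf{validation inequality}
\begin{equation}\label{eq:val}
\|e(t)\|^2+r(t)\le c\big(\chi(t)^{\vartheta_0}+\chi(t)\big),\qquad
\vartheta_0=\frac{1}{2\log_2\Lambda}.
\end{equation}

\subsection{Exact convergence and robustness to noise}

By \eqref{eq:inv} and \eqref{eq:val}, it suffices to show that the level becomes large and stays large. We need two more lemmas. Put $\delta=\min\{\alpha,1\}/4$.

\begin{lemma}\label{lem:V}
There are $c_2,c_3\ge1$ such that the functions
\[
\cV_j=c_2\,e^\top P_je+\eta_j^{-1}\big(\|\zeta\|^2+\mu/4\big)
\]
satisfy
\begin{equation}\label{eq:Vcomp}
\cV_j\le\cV_{j+1}\le\Lambda\cV_j,\qquad r\le4\eta_j\cV_j,\qquad
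\|e\|^2\le\cV_j\le c\Lambda^j(\|e\|^2+r),
\end{equation}
and, while the level is $j$,
\begin{equation}\label{eq:Vflow}
\dot\cV_j\le-2\delta\cV_j+\tfrac12c_3\big(1+\Lambda^j\|v\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $U_j=e^\top P_je$. Since $\|e\|^2\le2^{-j}U_j$, we have $\|e\|^2\le\eta_jU_j$ and
\begin{equation}\label{eq:powers}
\|e\|^k\le\eta_j(1+U_j)\quad\text{for }a\le k\le2 .
\end{equation}
For any $c_2\ge1$, the bounds \eqref{eq:Vcomp} follow from Lemma~\ref{lem:gains} and $r\le\mu+2\|\zeta\|^2+2\|e\|^2$.

The quantity $\sigma^\top G(w_x-\hat w)$ is nonpositive outside the layer. Inside the layer it is at most $\rho\|G^\top\sigma\|(1-\|G^\top\sigma\|/\eta_j)\le\rho\eta_j/4$. Writing $-\sigma=-\zeta+e$ in \eqref{eq:zeta}, we obtain
\begin{align*}
\tfrac{d}{dt}\|\zeta\|^2&\le-\|\zeta\|^2+\|(A+I)e+B_fp\|^2+\rho\eta_j/2+4\rho\|G\|\|e\|\\
&\le-\|\zeta\|^2+c\eta_j(1+U_j),
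\end{align*}
where the last step uses \eqref{eq:growth}, \eqref{eq:proj} and \eqref{eq:powers}. Similarly,
\[
\dot\mu\le-\alpha\mu+2\|\zeta\|^2+c\eta_jU_j+2\|v\|^2 .
\]
Consequently, for some constant $c'$,
\[
\tfrac{d}{dt}\big(\|\zeta\|^2+\mu/4\big)\le-2\delta\big(\|\zeta\|^2+\mu/4\big)+c'\eta_j(1+U_j)+\|v\|^2/2 .
\]
Divide by $\eta_j$ and add $c_2=\max\{1,2c'/\alpha\}$ times the inequality of Lemma~\ref{lem:two}(a). Since $\eta_j^{-1}\le\Lambda^j$, this gives \eqref{eq:Vflow}.
\end{proof}

\begin{lemma}\label{lem:rate}
Fix $k_1,k_2,k_3,J_0>0$, and let $E\ge1$, $\nu\ge0$. Suppose that $\psi(t)\le c(1+\nu^2+E\ee^{-\delta t})$ for all $t\ge0$. Suppose also that $\psi(t)\le c\,\ee^{-k_1J}$ for every integer $J\ge J_0$ with $\nu^2\le\ee^{-k_2J}$ and $t\ge k_3(J+\ln E)$. Then
\[
\psi(t)\le c\big(E\ee^{-2\lambda t}+\nu^{2k_1/k_2}+\nu^2\big),
\]
where $c,\lambda>0$ are independent of $E$ and $\nu$.
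\end{lemma}

\begin{proof}
Take $J=\lfloor\min\{t/k_3-\ln E,\ k_2^{-1}\ln\nu^{-2}\}\rfloor$. Use the second hypothesis if $J\ge J_0$ and the first otherwise. In both cases,
\[
\psi(t)\le c\big(\min\{1,\ee^{-k_1J}\}+\nu^2+E\ee^{-\delta t}\big).
\]
The minimum is at most $c(E\ee^{-t/k_3})^{\min\{k_1,1\}}+c\nu^{2k_1/k_2}$.
\end{proof}

We can now fix the switching parameters:
\begin{equation}\label{eq:par}
\tau=\frac{\ln\Lambda}{\delta},\qquad
K=5\Lambda^2\Big(1+\frac{c_3}{\delta}\Big),\qquad
m=\Big\lceil\frac{4\log_2\Lambda}{a\vartheta_0}\Big\rceil .
\end{equation}
None of them depends on the noise or on the initial error.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:inputs} and~\ref{as:f} hold, and let the plant be $\alpha$-detectable for some $\alpha>0$. There are $c,\lambda,\theta>0$ such that the observer \eqref{eq:stage1}, \eqref{eq:stage2}, (R1), (R2), with parameters \eqref{eq:par}, satisfies
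\begin{equation}\label{eq:main}
\|e(t)\|+\sqrt{r(t)}\le c\Big[\big(1+\|e(t_0)\|+\sqrt{r(t_0)}\big)\ee^{-\lambda(t-t_0)}+\nu^\theta+\nu\Big]
\end{equation}
for all $t\ge t_0\ge0$, where $\nu=\sup_{t\ge t_0}\|v(t)\|$. The same bound holds for $\|w_y(t)-\hat w_y(t)\|$. In particular, both estimation errors tend to zero exponentially if $v=0$, and they tend to zero whenever $v(t)\to0$.
\end{theorem}

\begin{proof}
Shift time so that $t_0=0$. The argument uses neither the initial level nor the phase of the clock. Put $\psi=\|e\|^2+r$ and $\cV(t)=\cV_{j(t)}(t)$.

\emph{Step 1: a coarse bound.} We claim that
\begin{equation}\label{eq:coarse}
\psi(t)\le c\big(1+\nu^2+E\ee^{-\delta t}\big)\quad\text{for all }t\ge0 .
\end{equation}
If $r(t)\le K$, this follows from \eqref{eq:val}. Otherwise let $t'$ be the last earlier time at which $r\le K$, or $t'=0$ if there is none. The claim holds at $t'$. By \eqref{eq:inv}, the level is zero on $(t',t]$. Since $\cV_0$ is comparable to $\psi$, integrating \eqref{eq:Vflow} from $t'$ proves \eqref{eq:coarse}.

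In the remaining steps, $J\ge J_0$ is an integer with $\Lambda^J\nu^2\le1$. The constant $J_0\ge2m^2$ is chosen in Step~4.

\emph{Step 2: a criterion that excludes drops.} Let $t'<t$. We claim:
\begin{equation}\label{eq:safe}
\text{if $j\le J$ on $[t',t)$ and $\ee^{-\delta(t-t')}\cV(t')\le1$, then there is no drop at $t$.}
\end{equation}
Between switches on this interval, $\dot\cV\le-2\delta\cV+c_3$. A drop does not increase $\cV$, and an increment multiplies it by at most $\Lambda$. The increments in an interval of length $T$ therefore contribute a factor of at most $\Lambda^{1+T/\tau}=\Lambda\ee^{\delta T}$. Variation of constants gives
\[
\cV(t^-)\le\Lambda\big(\ee^{-\delta(t-t')}\cV(t')+c_3/\delta\big)\le\Lambda(1+c_3/\delta).
\]
A drop from level $i$ at time $t$ would require $K\le r(t)/\eta_i\le4\cV_i(t)\le4\Lambda\cV(t^-)$. This contradicts \eqref{eq:par}.

\emph{Step 3: the level exceeds $J$.} Let $T_1=(\ln E+J\ln\Lambda)/\delta$. For $t\ge T_1$,
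\begin{equation}\label{eq:late}
\psi(t)\le c,\qquad \chi(t)\le r(t)+2\Lambda^{-J}.
\end{equation}
If $j(T_1)\le J$, then $\cV(T_1)\le c\Lambda^J$ by \eqref{eq:Vcomp}. As long as the level has remained at most $J$ since $T_1$, criterion \eqref{eq:safe} excludes drops after time $T_1+cJ$. At most $J+1$ further increments take the level above $J$. Hence there are a constant $c_4$ and a time $t_1\in[T_1,\,c_4(J+\ln E)]$ with $j(t_1)>J$.

\emph{Step 4: the level stays large.} We show that
\begin{equation}\label{eq:level}
j(t)\ge\lfloor J/m^2\rfloor\quad\text{for all }t\ge c_4(J+\ln E).
\end{equation}
Consider a maximal interval $[t',t'')$ after $t_1$ on which $j\le J$. It begins with a drop from a level above $J$, so $j(t')\ge\lfloor J/m\rfloor$. If it contains no other drop, the bound holds on it.

Otherwise let the next drop occur at $t_2$, from level $i$. Then $\lfloor J/m\rfloor\le i\le J+1$. By \eqref{eq:inv} and \eqref{eq:late}, $\chi(t_2)\le c\eta_i$. The validation inequality gives $\psi(t_2)\le c\eta_i^{\vartheta_0}$. By \eqref{eq:Vcomp} and the choice of $m$,
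\[
\cV(t_2)\le c\,\Lambda^{i/m}\,2^{-a\vartheta_0i/2}\le c\,2^{-a\vartheta_0i/4}.
\]
Choose $J_0$ so large that the right side is at most one for all $i\ge\lfloor J_0/m\rfloor$. Then \eqref{eq:safe} excludes any further drop in $(t_2,t'')$. Thus $j\ge\lfloor\lfloor J/m\rfloor/m\rfloor=\lfloor J/m^2\rfloor$ on the whole interval, which proves \eqref{eq:level}.

\emph{Step 5: conclusion.} For $t\ge c_4(J+\ln E)$, relations \eqref{eq:inv}, \eqref{eq:late} and \eqref{eq:level} give $\chi(t)\le c\,2^{-aJ/(2m^2)}$. By \eqref{eq:val},
\[
\psi(t)\le c\,2^{-a\vartheta_0J/(2m^2)}.
\]
Together with \eqref{eq:coarse}, Lemma~\ref{lem:rate} yields \eqref{eq:main} with $\theta=a\vartheta_0/(2m^2\log_2\Lambda)$.

The bound for the sensor disturbance follows from $w_y-\hat w_y=-D^\dagger(Ce+v)$. If $v(t)\to0$, let $t\to\infty$ and then $t_0\to\infty$ in \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rk:cap}
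Without noise, the level tends to infinity, and the gains need not remain bounded. An implementation can suspend (R1) at a level $j_{\max}$. The proof then applies to all $J<j_{\max}$, and \eqref{eq:main} acquires an additional term that is exponentially small in $j_{\max}$.
\end{remark}

\subsection{Approaching the best certified noise exponent}\label{sec:bank}

The exponent obtained above is small. To set a benchmark, suppose that $\nu$ is known. One may then solve \eqref{eq:lmi} with any rate $\alpha'\ge\alpha$ and use a fixed gain. For small $\gamma/\alpha'$, the squared ultimate error certified in this way is of order $(\gamma+\kappa\nu^2)/\alpha'$.

\begin{definition}
The \textbf{best certified exponent} $\theta^*$ is the supremum of those $\vartheta\in(0,1]$ for which there is a constant $c$ with the following property. For every $\nu\in(0,1]$, inequality \eqref{eq:lmi}, with some $\alpha'\ge\alpha$ in place of $\alpha$, has a solution $P\succeq I$, $M\in\cM$, $\gamma>0$, $\kappa\ge0$ such that
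\[
(\gamma+\kappa\nu^2)/\alpha'\le c\nu^{2\vartheta}.
\]
\end{definition}

Taking $\gamma=\nu^{2/(N+1)}$ in Theorem~\ref{thm:test}(iii) shows that $\theta^*\ge1/(N+1)>0$.

\begin{theorem}\label{thm:bank}
Under the hypotheses of Theorem~\ref{thm:main}, let $0<\theta<\theta^*$. The observer can be supplemented with a fixed finite number of resettable copies of \eqref{eq:stage1} and a selection rule, none of which uses $\nu=\sup_{t\ge0}\|v(t)\|$, so that the selected estimate $x^\sharp$ satisfies
\[
\|x(t)-x^\sharp(t)\|\le c\big[(1+\|e(0)\|)\ee^{-\lambda t}+\nu^\theta+\nu\big]\quad\text{for all }t\ge0,
\]
for some $c,\lambda>0$. The same bound holds for $\|w_y-D^\dagger(y-Cx^\sharp)\|$.
\end{theorem}

\begin{proof}
\emph{Step 1: tuned certificates.} Choose a rational $\vartheta\in(\theta,\theta^*)$. For a sufficiently small fixed $\nu_0>0$, take solutions from the definition of $\theta^*$ at the amplitudes $\nu_02^{-i}$. Multiply them by $4^{\vartheta i}$ and put $s=\alpha'/\alpha$. This gives certificates $(P_i^*,M_i^*,s_i^*,\kappa_i^*,R_i^*)$, $i\ge0$, with
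\[
P_i^*\succeq4^{\vartheta i}I,\qquad \kappa_i^*\le c\,4^i,\qquad R_i^*\le\Lambda_*^{i+1}
\]
for some $\Lambda_*\ge2$. The last bound can be arranged because the infimum of $\max\{\|P\|,\|M\|,\alpha',\kappa\}$ over the admissible solutions is a semialgebraic function of the reciprocal amplitude.

\emph{Step 2: the copies.} Let $\omega=\vartheta/\theta>1$ and $\mathbb I=\{\lceil\omega^k\rceil:k=0,1,\dots\}$. Choose $L$ with
\[
L\ge2m^2\log_2\Lambda,\qquad \Lambda_*^{2/L}\le2^{a/2}.
\]
For $i\in\mathbb I$, run a copy $\hat x_i$ of \eqref{eq:stage1}, with the $i$th tuned certificate, whenever
\[
j(t)/L<i\le Lj(t).
\]
Each time a copy starts, initialize it at $\hat x(t)$. At most $1+\log_\omega(2L^2)$ copies run at once, so a fixed number of states suffices.

Assign the index $i_0=\lfloor j(t)/L\rfloor$ to $\hat x$ itself. Call $i_0$ and the indices of the running copies \emph{available}. The smallest available index is $i_0$.

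\emph{Step 3: accuracy of the lower indices.} Take $t_0=0$. Let $k$ be an integer with $2^k\nu\le1$, large enough that $J=\lfloor k/\log_2\Lambda\rfloor\ge J_0$. By \eqref{eq:level} and the choice of $L$, there is $T\le c(k+\ln E)$ such that
\[
Lj(t)\ge k,\qquad \Lambda_*^{2k}E\ee^{-\alpha t}\le1\qquad\text{for }t\ge T .
\]
If $i\le j/L$, then $\Lambda_*^{2i}\eta_j\le1$. Lemma~\ref{lem:two}(b) and \eqref{eq:inv} therefore give
\begin{equation}\label{eq:warm}
e(t)^\top P_i^*e(t)\le c\quad\text{for }t\ge T\text{ and }i\le\min\{k,j(t)/L\}.
\end{equation}

Consider a copy with $i\le k$, and let $U=(x-\hat x_i)^\top P_i^*(x-\hat x_i)$. While it runs, Lemma~\ref{lem:two}(a) gives $\dot U\le s_i^*(-\alpha U+c)$. If it starts after $T$, then $i\le j/L$ just before the start, because $i\le Lj$ holds throughout. By \eqref{eq:warm} and continuity of $e$, it starts with $U\le c$, and so $U$ remains bounded by a constant. If it starts no later than $T$, then \eqref{eq:coarse} bounds its initial value of $U$ by $c\Lambda_*^kE$. In that case $U\le c$ after time $T+c(k+\ln E)$.

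Thus there are constants $c_5$ and $c_*$, independent of $k$, $\nu$ and $E$, such that for $t\ge c_5(k+\ln E)\ge T$,
\begin{equation}\label{eq:good}
\|x-\hat x_i\|\le c_*2^{-\vartheta i}\quad\text{for every available }i\le k .
\end{equation}
For $i=i_0$, this follows directly from \eqref{eq:warm}.

\emph{Step 4: selection.} Set $x^\sharp=\hat x_i$, where $i$ is the largest available index such that
\[
\|\hat x_i-\hat x_{i'}\|\le2c_*2^{-\vartheta i'}\quad\text{for every available }i'<i .
\]
The index $i_0$ always passes this test, and $\|x^\sharp-\hat x\|\le2c_*2^{-\vartheta i_0}$ at all times.

Let $k$ and $t$ be as in \eqref{eq:good}. If $i_0>k$, then \eqref{eq:warm} with $i=k$ gives $\|x-x^\sharp\|\le c\,2^{-\vartheta k}$. If $i_0\le k$, let $i_1$ be the largest available index not exceeding $k$. By \eqref{eq:good}, it passes the test, so $\|x-x^\sharp\|\le3c_*2^{-\vartheta i_1}$. The set $\mathbb I$ has an element in $[k/\omega,k]$, and this element is either running or at most $i_0$. Hence $i_1\ge k/\omega$.

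In both cases, $\|x-x^\sharp\|^2\le c\,4^{-\theta k}$. Since $\|x^\sharp-\hat x\|\le2c_*$, the coarse bound \eqref{eq:coarse} also holds for $\|x-x^\sharp\|^2$. Lemma~\ref{lem:rate}, with $k_1=\theta\ln4$ and $k_2=\ln4$, gives the state estimate. The sensor estimate follows as before.
\end{proof}

\section{Recovering the state disturbance using one-sided window functions}\label{sec:input}

Following \cite{source}, we recover $w_x$ by smoothing the boundary-layer term. Our window uses only past values and may shrink with time. Let $h\ge0$ be smooth, supported in $[0,1]$ and of integral one, and put $h_\beta(t)=h(t/\beta)/\beta$.

We call $w_x$ \textbf{piecewise uniformly continuous} if its jump times $t_i$ are separated by a fixed positive distance and one modulus of continuity applies on all the intervals between them.

\begin{theorem}\label{thm:input}
Under the hypotheses of Theorem~\ref{thm:main}, with its $\lambda$ and $\theta$, let $\nu=\sup_{t\ge0}\|v(t)\|$ and $\varepsilon(t)=(1+\|e(0)\|)\ee^{-\lambda t}+\nu^\theta+\nu$. For all $t\ge1$ and $\beta\in(0,1]$,
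\begin{equation}\label{eq:input}
\|w_x(t)-(h_\beta\ast\hat w)(t)\|\le\sup_{t'\in[t-\beta,t]}\|w_x(t)-w_x(t')\|+\frac{c\,\varepsilon(t)^a}{\beta}.
\end{equation}
If $v=0$, $w_x$ is piecewise uniformly continuous and $\beta(t)=\ee^{-a\lambda t/2}$, then the left side tends to zero as $t\to\infty$ outside $\bigcup_i[t_i,t_i+\beta(t_i)]$. This exceptional set has finite length.
\end{theorem}

\begin{proof}
Fix $t$ and $\beta$. Convolve \eqref{eq:zeta} with $h_\beta$ and integrate by parts:
\[
G\,h_\beta\ast(w_x-\hat w)=\dot h_\beta\ast\zeta+h_\beta\ast(\sigma-Ae-B_fp).
\]
On $[t-1,t]$, Theorem~\ref{thm:main} gives $\|e\|+\|\sigma\|\le c\,\varepsilon(t)$. Also $\int|\dot h_\beta|\le c/\beta$. If $\varepsilon(t)\le1$, then \eqref{eq:growth} and the full column rank of $G$ yield
\[
\|(h_\beta\ast(w_x-\hat w))(t)\|\le c\,\varepsilon(t)^a/\beta .
\]
If $\varepsilon(t)>1$, the same bound holds because the left side is at most $2\rho$. Since $(h_\beta\ast w_x)(t)$ is an average of $w_x$ over $[t-\beta,t]$, we obtain \eqref{eq:input}.

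For $v=0$ and the stated $\beta(t)$, the last term of \eqref{eq:input} decays exponentially. If $[t-\beta(t),t]$ contains a jump time $t_i$, then $t\in[t_i,t_i+\beta(t_i)]$. At all other times, the supremum is bounded by the common modulus of continuity at $\beta(t)$, which tends to zero. Finally, $\sum_i\beta(t_i)<\infty$ because the jump times are uniformly separated.
\end{proof}

If the rate of change of $w_x$ is bounded, $w_x$ can be appended to the state, as in \cite{l2}. The next result gives a case in which no further detectability condition is then needed.

\begin{corollary}\label{cor:ext}
In the hypotheses of Theorem~\ref{thm:main}, replace $\|w_x\|\le\rho$ by the requirement that $w_x$ be Lipschitz with known constant $\rho$. Suppose that some $M\in\cM$ satisfies $M[0,p]<0$ for all $p\ne0$. Then the augmented plant with state $(x,w_x)$ and disturbance $\dot w_x$ is $\alpha$-detectable. Theorems~\ref{thm:main} and~\ref{thm:bank} therefore apply to it, and estimate $x$, $w_x$ and $w_y$ without a window.
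\end{corollary}

\begin{proof}
Let $((e,w),p,w')$ be $\alpha$-hidden for the augmented plant. The leading block of its matrix $Y$ shows that $(e,p,w)$ is $\alpha$-hidden for the original plant. Hence $e=0$, and then $\Ex\,M[0,p]\ge0$ gives $p=0$.

The leading block of $Y\succeq0$ is now zero, so the off-diagonal block is zero as well. That block equals $G\,\Ex\,ww^\top$, so $w=0$. Assumptions~\ref{as:inputs} and~\ref{as:f} carry over, with no constraint on the added state.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Example 1}

Consider
\[
\dot x_1=x_2+f(t,x_3),\qquad \dot x_2=x_3,\qquad \dot x_3=w_x,\qquad
y=\begin{bmatrix}x_1+x_2+w_y\\x_2+w_y\end{bmatrix}+v,
\]
where all difference quotients of $f(t,\cdot)$ lie in $[0,1]$. Assumption~\ref{as:f} holds with $\cX=\R^3$, $a=1$ and the cone generated by $M[q,p]=p(q-p)$.

The design of \cite{source} is infeasible here. Since $CG=0$, the proof of Proposition~\ref{prop:compare} gives $T_1G=(G,0)\ne0$ and $\bar CT_1G=0$. Equality \eqref{eq:match} would then imply $(T_1G)^\top\bar PT_1G=0$, contradicting $\bar P\succ0$.

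The equations are not triangular, since $\dot x_1$ depends on $x_3$. They also allow $f(t,q)=k(t)\max\{q,0\}$ with any known measurable $k(t)\in[0,1]$. The derivative of the uncorrupted output $x_1$ can then be discontinuous, so the smoothness required by sliding mode differentiators is absent.

Nevertheless, the plant is $\alpha$-detectable for every $\alpha\in(0,1)$. An $\alpha$-hidden vector has $e_1=0$, so $Y_{11}=0$ and the first row of $Y$ vanishes. This means
\[
\Ex\,(e_2+p)e_2=0,\qquad \Ex\,(e_2+p)e_3=0 .
\]
The first equality and the Cauchy--Schwarz inequality give $\Ex\,p^2\ge\Ex\,e_2^2$. The second and the multiplier give
\[
\Ex\,e_2e_3=-\Ex\,pe_3\le-\Ex\,p^2\le-\Ex\,e_2^2 .
\]
Hence $0\le Y_{22}\le2(\alpha-1)\Ex\,e_2^2$, so $e_2=0$ and $Y_{22}=0$. Finally, $0=Y_{23}=\Ex\,e_3^2$.

Theorems~\ref{thm:main}--\ref{thm:input} therefore apply under Assumption~\ref{as:inputs}, and Corollary~\ref{cor:ext} applies to Lipschitz disturbances. Together with Proposition~\ref{prop:compare}, this shows that our detectability condition is strictly weaker than the design conditions of \cite{source}.

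\subsection{Example 2}

To assess Theorem~\ref{thm:bank}, consider the familiar triangular plant
\[
\dot x=A_0x+f(t,x)+Gw_x,\qquad y=x_1+v .
\]
Here $A_0$ is the upper shift matrix, $G$ is the last coordinate vector, and $f_i$ is an $\ell$-Lipschitz function of $(x_1,\dots,x_i)$. Let $\cM$ be generated by the forms $\ell^2\sum_{k\le i}e_k^2-p_i^2$.

We use the standard high-gain scaling. By observability, there are $S\succeq I$ and $k_0>0$ with $SA_0+A_0^\top S+4S\preceq k_0H^\top H$. For $b\ge1$, let $\Gamma=\operatorname{diag}(b^{n-1},\dots,b,1)$ and $P=\Gamma S\Gamma$. Give the $i$th multiplier the weight $b^{2(n-i)}$, so that $M[e,p]\le n\ell^2\|\Gamma e\|^2-\|\Gamma p\|^2$. Young's inequality yields
\[
Q_b(P,M;\xi)+\|e\|^2\le\big(\|S\|+n\ell^2+1-b\big)e^\top Pe+\|S\|b^{-1}w^2+k_0b^{2n-1}e_1^2 .
\]
For large $b$, the first term on the right is nonpositive. Thus the plant is $\alpha$-detectable for every $\alpha>0$. Taking $\alpha'=b$ of order $\nu^{-1/n}$ gives $\theta^*\ge1/n$, so Theorem~\ref{thm:bank} attains every exponent below $1/n$.

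No estimator can exceed $1/n$ on this class. For $f=0$, the trajectories $x_1=\pm\nu\sin((\rho/\nu)^{1/n}t)$ are admissible, and both produce $y=0$ under noise of amplitude $\nu$. Their last components have amplitude $\rho^{1-1/n}\nu^{1/n}$. On integrator chains, dedicated differentiators attain the endpoint $1/n$ and converge in finite time \cite{levant,seeber}. The general construction comes arbitrarily close to their exponent.

\section{Conclusions}\label{sec:conc}

For incrementally quadratic plants with a known disturbance bound and the increment bound \eqref{eq:growth}, the matching condition can be replaced by $\alpha$-detectability. Whenever the quadratic inequality \eqref{eq:lmi} certifies arbitrary accuracy, a single switched observer converges exactly without noise and tolerates noise of unknown amplitude. With finitely many additional copies, its noise exponent is arbitrarily close to the best certified one. We have not optimized the constants or studied a numerical implementation. It remains open whether the endpoint $\theta^*$ can be attained in general, and whether the construction extends to plants that have only nonquadratic certificates.

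\appendix
\section{The Role of the Hypotheses}

\subsection{Linear plants}\label{app:linear}

Suppose that $f$ is absent. Call $z\in\mathbb C$ a zero if $Ae+Gw=ze$ and $He=0$ for some complex $e\ne0$ and $w$. The plant is $\alpha$-detectable if and only if all its zeros satisfy $\operatorname{Re}z<-\alpha$.

A zero with $\operatorname{Re}z\ge-\alpha$ gives an $\alpha$-hidden vector with second moment $X=\operatorname{Re}\xi\xi^*$, where $\xi=(e,w)$. Indeed, $Y=2(\operatorname{Re}z+\alpha)\operatorname{Re}ee^*\succeq0$.

Conversely, take an $\alpha$-hidden vector with $X_e=\Ex\,ee^\top\ne0$, and let $\mathcal K=\operatorname{im}X_e\subseteq\ker H$. Choose $F$ with $\Ex\,we^\top=FX_e$, and put $A_F=A+\alpha I+GF$. Then $Y=A_FX_e+X_eA_F^\top$. For $u\perp\mathcal K$, we have $u^\top Yu=0$, so $X_eA_F^\top u=Yu=0$. Thus $\mathcal K$ is invariant under $A_F$. Since $2\tr(A_F|_{\mathcal K})=\tr(X_e^\dagger Y)\ge0$, the restriction has an eigenvalue with nonnegative real part. Its eigenvector gives a zero with $\operatorname{Re}z\ge-\alpha$.

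Hence $\alpha$-detectability for some $\alpha>0$ is the strong detectability of \cite{hautus}. If it fails, there is a zero with $\operatorname{Re}z\ge0$. Scale its vectors so that $\|e\|\le1$, $\|w\|\le\rho$ and $\operatorname{Re}e\ne0$. For any $T>0$, add
\[
x=\pm\operatorname{Re}(\ee^{z(t-T)}e),\qquad w_x=\pm\operatorname{Re}(\ee^{z(t-T)}w),\qquad w_y=-D^\dagger Cx
\]
to an undisturbed trajectory on $[0,T]$. The two outputs coincide, the initial perturbations have norm at most one, and the states at $T$ differ by $2\operatorname{Re}e$. No causal estimator can therefore have an error that decays uniformly, as in Theorem~\ref{thm:main}, even when $v=0$.

\subsection{The increment bound}\label{app:growth}

Identify $\R^2$ with $\mathbb C$ and consider, without a sensor disturbance,
\[
\dot x_1=w_x,\qquad \dot x_2=-x_2+f(t,x_1+x_2),\qquad f(t,q)=\mathrm itq,\qquad y=x_1+v .
\]
The conditions of Proposition~\ref{prop:compare}(b) hold with $T_1=\bar P=I$, $T_2=0$, $L_1=G$, $L_2=F=I$, $\bar\alpha=1$ and $M[q,p]=-2q^\top p$. Thus \cite[Theorem~1]{source} applies when $v=0$. However, \eqref{eq:growth} fails.

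Take $w_x=\rho\,\ee^{\mathrm it^2/2}$ and $x_1(t)=-\rho\int_t^\infty\ee^{\mathrm iu^2/2}\,du$, which tends to zero. The function $z=(x_1+x_2)\ee^{-\mathrm it^2/2}$ satisfies
\[
\dot z=-z+\rho+x_1\ee^{-\mathrm it^2/2}.
\]
Hence $z\to\rho$ and $|x_2|\to\rho$. With the vanishing noise $v=-x_1$, the output is identically zero, as it is for the zero trajectory. No estimator converges on both trajectories, so the last conclusion of Theorem~\ref{thm:main} can fail if \eqref{eq:growth} is omitted.

\end{document}
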